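\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LM}{\mathcal{L}_{\mathcal{M}}}
\newcommand{\Rees}{\mathcal{R}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\HS}{HS}

\title{Likelihood Correspondence of Logit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The likelihood ideal of a toric model is obtained by saturating the ideal of Birch's equations. We determine what the saturation adds for logit models, the toric models behind logistic regression, when the design matrix is unimodular. This class contains the Bradley--Terry models and the no $3$-way interaction models with a binary variable. There is exactly one new minimal generator for each balanced circuit of the design, and it is linear in the data. The likelihood ideal is then Cohen--Macaulay, and its bigraded Hilbert series is equivalent to the Tutte polynomial $T(X,Y)$ of a toric arrangement. For any integer design with nonzero columns, we describe all points of the likelihood correspondence and show that its multidegree consists of the partial sums of the coefficients of $T(1,Y)$. These sums are therefore log-concave. Without unimodularity, two covariates are enough to force equations of arbitrarily high degree in the data.
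\end{abstract}

\maketitle

\section{Introduction}

Suppose that each subject of a study belongs to one of $n$ groups and gives a response $0$ or $1$. The data are the counts $u_{i0}$ and $u_{i1}$ of the two responses in group $i$, and we write $p_{i0}$ and $p_{i1}$ for the corresponding probabilities. Group $i$ has a vector of covariates $b_i$, which throughout this paper is a nonzero integer vector. A \textit{logit model} asserts that the log-odds $\log(p_{i1}/p_{i0})$ depend linearly on $b_i$, up to known offsets. Logistic regression, the Bradley--Terry model of paired comparisons and the no $3$-way interaction model with a binary variable all have this form. The Zariski closure of a logit model is a toric variety $\M\subseteq\PP^{2n-1}_p$, given by the Lawrence lift of the \textit{design matrix} $B=(b_1\ \cdots\ b_n)$.

The pairs $(p,u)$ in which $p$ is a critical point on $\M$ of the likelihood function of $u$ sweep out the \textit{likelihood correspondence} $\LM$ \cite{HS14}. Barnhill, Cobb and Faust \cite{BCF23} construct its ideal for a toric model by adding the $2\times2$ minors from Birch's theorem to the toric ideal and then saturating. They remove the saturation for complete and joint independence models. Their paper ends with the binary no $3$-way interaction model, where their determinantal method does not apply and a computation shows that saturating adds a single quartic. The toric ideal of that model is also generated by a single quartic. This suggests a question: \textit{does each binomial of the model account for at most one new equation, and can that equation be written down from the binomial?}

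Explicit likelihood ideals have since been found for strict normal crossing arrangements of hypersurfaces \cite{KSSW25} and studied for generic squared linear models \cite{FSW25}, and they have been interpreted as Rees ideals \cite{KKMSW24}. These results are stated in parameter space, and the explicit formulas require genericity. For logit models, the previous results known to us concern the model itself or its maximum likelihood (ML) degree. The toric ideal of a unimodular design is resolved in \cite{BPS01}, and ML degrees of no $3$-way interaction models are studied in \cite{ABB+19}. The closest work is by Brysiewicz and Maraj \cite{BM23}, who show that the ML degree is a M\"obius invariant when $B$ is totally unimodular and all of its circuits are even.

In this paper, we answer the question for all logit models with unimodular design (Theorem \ref{thm:ideal}). The binomial of a circuit of $B$ contributes one new minimal generator if the circuit is \textit{balanced} and none otherwise. When there are no offsets, balanced means even. The new generator is a telescoping sum that is linear in $u$. We show that these likelihood ideals are Cohen--Macaulay, and that their Hilbert series carry the same information as the Tutte polynomial $T(X,Y)$ of a toric arrangement attached to the model.

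For designs that are not unimodular we do not obtain generators, but we determine every point of $\LM$ and its whole multidegree (Theorem \ref{thm:general}). The ML degree is the first entry of this multidegree. As consequences, we characterize the logit models for which $\LM$ is cut out as a set by equations at most linear in the data (Corollary \ref{cor:linear}), and we prove a log-concavity property of arithmetic Tutte polynomials (Corollary \ref{cor:logconcave}). The proofs rest on a degeneration of $\M$ to a union of the varieties studied by Ardila and Boocher \cite{AB16}, one for each vertex of the toric arrangement.

\subsection*{Outline} Section \ref{sec:background} introduces the models, the new equations and the algebraic tools. The main results are proved in \S\ref{sec:main}. In \S\ref{sec:examples} we apply them to contingency tables and paired comparisons, and we show that the degree of the equations in the data is unbounded for general designs.

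\section{Background and Notation}\label{sec:background}

\subsection{Likelihood Geometry of Logit Models}
Let $B$ be an $r\times n$ integer matrix, $r\geq1$, whose columns $b_1,\dots,b_n$ are nonzero and generate $\Z^r$. The last condition can always be arranged by choosing a basis of the lattice that the columns generate. We call $B$ \textit{unimodular} if its nonzero $r\times r$ minors are all $\pm1$. Fix $c\in(\C^*)^n$. The case of no offsets is $c=(1,\dots,1)$.

\begin{defn}
The \textit{logit model} $\M\subseteq\PP_p^{2n-1}$ of $(B,c)$ is the closure of the set of points
\[ p_{i0}=\lambda_i,\qquad p_{i1}=\lambda_i c_i\theta^{b_i},\qquad (\lambda,\theta)\in(\C^*)^n\times(\C^*)^r. \]
Its \textit{likelihood correspondence} $\LM\subseteq\PP_p^{2n-1}\times\PP_u^{2n-1}$ is the closure of the set of pairs $(p,u)$ such that $p\in\M$ has nonzero coordinates, $p_+\neq0$, and $p$ is a critical point on $\M$ of $\sum u_{ij}\log p_{ij}-u_+\log p_+$. Here $p_+$ and $u_+$ are the sums of all coordinates. The \textit{likelihood ideal} is the bihomogeneous prime ideal $I(\LM)\subseteq\C[p,u]$.
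\end{defn}

The model has dimension $d=n+r-1$. We write $S=\C[p]$, let $I\subseteq S$ be the ideal of $\M$, and put $R=S/I$. The variety $\LM$ has dimension $2n-1$. Its \textit{multidegree} is $(\delta_0,\dots,\delta_d)$, where $\delta_k$ is the intersection number of $\LM$ with $k$ hyperplanes from $\PP_p^{2n-1}$ and $2n-1-k$ hyperplanes from $\PP_u^{2n-1}$. Thus $\delta_0$ is the ML degree and $\delta_d=\deg\M$ \cite{HS14}.

Order the coordinates as $p_{10},\dots,p_{n0},p_{11},\dots,p_{n1}$. The exponent matrix of the parametrization has the same row space as
\[ A=\begin{pmatrix}\mathrm{Id}_n&\mathrm{Id}_n\\ B&0\end{pmatrix}. \]
Let $M=(u\ \ p)$, a matrix with two columns, and let $I_2(AM)$ be the ideal of $2\times2$ minors of $AM$. We use the linear forms
\[ y_i=p_{i0},\qquad s_i=p_{i0}+p_{i1},\qquad \beta=By,\qquad \sigma_i=u_{i0}+u_{i1}. \]
Then $S=\C[s,y]$ and $Ap=(s,\beta)$, and the first $n$ entries of $Au$ are the group sizes $\sigma_i$.

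Differentiating with respect to $\log\lambda$ and $\log\theta$ gives Birch's equations $Au=(u_+/p_+)Ap$. Hence
\begin{equation}\label{eq:birch}
\LM=\overline{\{(p,u): p\in\M\text{ and }Au=tAp\text{ for some }t\in\C\}}.
\end{equation}
By \cite[Theorem 3.1]{BCF23}, $I(\LM)$ is the saturation of $I+I_2(AM)$ by $p_+\prod p_{ij}$. It is clear from \eqref{eq:birch} that $V(I+I_2(AM))$ agrees with $\LM$ wherever $Ap\neq0$, so the difficulty lies over the locus $Ap=0$.

\subsection{Toric Arrangements and Tutte Polynomials}
The model determines the hypersurfaces $H_i=\{\theta: 1+c_i\theta^{b_i}=0\}$ in $(\C^*)^r$. For $F\subseteq[n]$, let $H_F=\bigcap_{i\in F}H_i$, let $B_F$ be the submatrix with columns in $F$, and let $\rk F$ be its rank. Independent sets, bases and circuits refer to the matroid of the columns of $B$.

Call $v\in\ker_\Z B$ \textit{balanced} if $\prod_i(-c_i)^{v_i}=1$. Characters of a sublattice extend to $\Z^r$, so $H_F$ is nonempty exactly when every $v\in\ker_\Z B$ supported in $F$ is balanced. In that case we call $F$ \textit{balanced}, and $H_F$ is a coset of the group $\{\theta:\theta^{b_i}=1\text{ for }i\in F\}$. Each circuit $C$ is the support of a primitive vector $v_C\in\ker_\Z B$, whose sign we fix arbitrarily. If $B$ is unimodular, the nonzero entries of $v_C$ are $\pm1$. If in addition there are no offsets, then $C$ is balanced if and only if $|C|$ is even.

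Let $m(F)$ be the number of connected components of $H_F$. The \textit{Tutte polynomial} of the arrangement is
\[ T(X,Y)=\sum_{F\subseteq[n]}m(F)\,(X-1)^{r-\rk F}(Y-1)^{|F|-\rk F}. \]
For $c=(-1,\dots,-1)$ this is Moci's arithmetic Tutte polynomial \cite{Moc12}; see \cite{DR18} for translated arrangements. If $F$ is independent, then $m(F)$ is the greatest common divisor of the maximal minors of $B_F$. If $B$ is unimodular, then $m(F)=1$ for every balanced $F$. So when $B$ is unimodular and $[n]$ is balanced, $T$ is the ordinary Tutte polynomial of the matroid.

For $q\in(\C^*)^r$ put $E_q=\{i:q\in H_i\}$. We call $q$ a \textit{vertex} if $\rk E_q=r$, and we then write $T_q$ for the ordinary Tutte polynomial of the matroid on $E_q$. If $\rk F=r$, then $m(F)$ counts the vertices with $F\subseteq E_q$. Therefore
\begin{equation}\label{eq:vertices}
T(1,Y)=\sum_{q\text{ vertex}}T_q(1,Y).
\end{equation}

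\subsection{Binomials and Telescoping Sums}
Let $0\neq v\in\ker_\Z B$, and let $i_1\leq\dots\leq i_L$ list each index $i$ exactly $|v_i|$ times. Put $(\pi_k,\pi'_k)=(p_{i_k1},p_{i_k0})$ if $v_{i_k}>0$, and $(\pi_k,\pi'_k)=(p_{i_k0},p_{i_k1})$ otherwise. The binomial
\[ f_v=\pi_1\cdots\pi_L-c^v\,\pi'_1\cdots\pi'_L \]
lies in $I$. If $v$ is balanced, that is, if $c^v=(-1)^L$, we define
\begin{equation}\label{eq:g}
g_v=\sum_{k=1}^L(-1)^{k-1}\,\pi'_1\cdots\pi'_{k-1}\;\sigma_{i_k}\;\pi_{k+1}\cdots\pi_L.
\end{equation}
Substituting $u=p$ replaces $\sigma_{i_k}$ by $\pi_k+\pi'_k$, and the sum telescopes to $f_v$. By \eqref{eq:birch}, it follows that $g_v\in I(\LM)$. Modulo $\langle s\rangle=\langle s_1,\dots,s_n\rangle$ we have $-\pi'_k\equiv\pi_k\equiv-\operatorname{sign}(v_{i_k})y_{i_k}$. With $y^{|v|}=\prod y_i^{|v_i|}$, this gives
\begin{equation}\label{eq:mods}
f_v\equiv\pm\big(1-(-c)^v\big)y^{|v|},\qquad g_v\equiv\pm\sum_i v_i\sigma_i\,\frac{y^{|v|}}{y_i}\pmod{\langle s\rangle}.
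\end{equation}
For a circuit $C$ and $v=v_C$, we write $f_C$ and $g_C$ for $f_v$ and $g_v$. We also put
\[ y^C=\prod_{i\in C}y_i,\qquad \ell_C=\sum_{i\in C}v_i\,s_i\,y^{C\setminus i}. \]

\subsection{Initial Ideals and Rees Algebras}\label{sec:tools}
Complete $\beta$ to a basis $(\beta,\eta)$ of the linear forms in $y$. For $f\in S=\C[s,\beta,\eta]$, let $\overline f$ be the result of setting $\beta=0$. For an ideal $Q\subseteq S$ put $\overline Q=\langle\overline f:f\in Q\rangle$, so that $S/\overline Q$ is a polynomial ring in $r$ variables over $S/(Q+\langle\beta\rangle)$.

Initial forms with respect to a weight are always the terms of \textit{lowest} weight. For rational $\epsilon\in[0,1]$, we write $\ini_\epsilon$ for the weight $(1,\epsilon,0)$ on $(s,\beta,\eta)$. We write $\ini_{\pm\beta}$ for the weight $(0,\pm1,0)$. For a homogeneous ideal $Q$, let $[Q]$ be the cycle of its top-dimensional components, counted with multiplicity. We use three standard facts.
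\begin{enumerate}
\item[(D1)] The ideal $\ini_wQ$ has the Hilbert function of $Q$, and is constant as $w$ ranges over each relatively open cone of a finite rational fan. Moreover, $\ini_{w+\kappa w'}Q=\ini_{w'}\ini_wQ$ for small $\kappa>0$ \cite[Chapters 1--2]{Stu96}.
\item[(D2)] If $Q$ is prime, then $V(\ini_wQ)$ is equidimensional, since it is a fiber of a flat family over a line with irreducible total space. If $[Q]=\sum m_j[P_j]$ with $P_j$ prime, then $[\ini_wQ]=\sum m_j[\ini_wP_j]$ \cite[\S10.1]{Ful98}.
\item[(D3)] The Hilbert series $\HS(x,z)$ of a standard bigraded algebra is a Laurent polynomial in $1-x$ and $1-z$. Its \textit{leading part}, the sum of the terms of lowest total degree, records the multidegree and is additive on the top-dimensional cycle \cite[\S8.5]{MS05}.
\end{enumerate}

Let $\mathfrak a=\langle s,\beta\rangle\subseteq S$ and $J=\mathfrak aR$. Consider the Rees algebra $\Rees=\bigoplus_kJ^kt^k$ and the associated graded ring $G=\Rees/J\Rees$. In Hilbert series, $x$ records the degree in $p$ and $z$ the degree in $u$. The next lemma is a toric counterpart of \cite[Theorem 1.1]{KKMSW24}.

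\begin{lemma}\label{lem:rees}
The substitution $Au\mapsto tAp$ identifies $\C[p,u]/I(\LM)$ with a polynomial ring over $\Rees$ in $n-r$ variables of bidegree $(0,1)$. We have $G\cong S/\ini_1I$, where $(s,\beta)$ stands for $Au$ and has bidegree $(0,1)$, while $\eta$ has bidegree $(1,0)$. Furthermore,
\begin{equation}\label{eq:reesHS}
(z-x)\HS_\Rees(x,z)=z\HS_G(x,z)-x\HS_G(x,x).
\end{equation}
\end{lemma}
\begin{proof}
The first claim restates \eqref{eq:birch}, as $A$ has rank $n+r$. The second holds because the $\mathfrak a$-adic filtration is given by the weight $(1,1,0)$. Finally, $\HS_\Rees=\sum_k\HS_{J^k}(x)(z/x)^k$. Hence $\HS_G=\HS_\Rees-(x/z)(\HS_\Rees-\HS_R)$, and setting $z=x$ shows that $\HS_R=\HS_G(x,x)$.
\end{proof}

We also need the following known count.

\begin{lemma}\label{lem:zonotope}
Coefficientwise,
\[ \HS_R(x)\leq\sum_{K\text{ independent}}\frac{m(K)\,x^{|K|}}{(1-x)^{n+|K|}}, \]
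with equality if $B$ is unimodular. In particular, $\deg\M\leq T(1,1)$.
\end{lemma}
\begin{proof}
Grade $R$ by the exponent of $\lambda$. The piece of degree $a\in\mathbb N^n$ has a basis indexed by the set $\{Bv:v\in\Z^n,\ 0\leq v\leq a\}$. This set lies in the zonotope $\sum_i[0,a_ib_i]$, which has $\sum_Km(K)\prod_{i\in K}a_i$ lattice points \cite[Theorem 2.2]{Sta91}. If $B$ is unimodular, then every lattice point $b$ of the zonotope occurs, because the vertices of the polytope $\{0\leq v\leq a,\ Bv=b\}$ are integral. Now sum over $a$.
\end{proof}

\section{Computing the Likelihood Correspondence}\label{sec:main}

Theorem \ref{thm:ideal} gives the likelihood ideal for unimodular designs, and Theorem \ref{thm:general} gives the points and the multidegree of $\LM$ for all designs. By Lemma \ref{lem:rees}, both are questions about $\ini_1I$. Our approach is to compute the simpler ideal $\ini_0I$ first, and then to show that passing to $\ini_1I$ amounts to setting $\beta=0$ in its equations. The ideals that appear are
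\begin{align*}
N&=\langle y^C: C\text{ an unbalanced circuit}\rangle+\langle\ell_C: C\text{ a balanced circuit}\rangle,\\
N_q&=\langle y_i:i\notin E_q\rangle+\langle\ell_C: C\subseteq E_q\text{ a circuit}\rangle\qquad(q\text{ a vertex}).
\end{align*}

\begin{theorem}\label{thm:ideal}
Let $\M$ be a logit model with unimodular design $B$ and arbitrary $c$.
\begin{enumerate}
\item The likelihood ideal is minimally generated by the $\binom{n+r}{2}$ minors of $AM$, the binomials $f_C$ of all circuits $C$, and the forms $g_C$ of all balanced circuits $C$. It equals $(I+I_2(AM)):p_+$.
\item The Hilbert series of $\C[p,u]/I(\LM)$ is
\[ \frac{z\,\Phi(x,z)-x\,\Phi(x,x)}{(z-x)(1-z)^{n-r}},\qquad\text{where}\quad\Phi(x,z)=\frac{x^r}{(1-z)^{n+r}}\;T\!\left(\frac1x,\frac{1-z}{1-x}\right). \]
Conversely, this series determines $T$.
\item The ring $\C[p,u]/I(\LM)$ is Cohen--Macaulay.
\end{enumerate}
\end{theorem}

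\begin{example}\label{ex:quartic}
Take the no $3$-way interaction model on $2\times2\times2$ tables $(p_{ijk})$, with indices in $\{1,2\}$. The groups are the four pairs $(i,j)$ and the response is $k$. Here $r=3$, and the only circuit has $v_C=(1,-1,-1,1)$. It is balanced, and
\begin{align*}
f_C&=p_{111}p_{122}p_{212}p_{221}-p_{112}p_{121}p_{211}p_{222},\\
g_C&=u_{11+}p_{122}p_{212}p_{221}-p_{112}u_{12+}p_{212}p_{221}+p_{112}p_{121}u_{21+}p_{221}-p_{112}p_{121}p_{211}u_{22+}.
\end{align*}
These two quartics and $21$ minors generate the likelihood ideal. This explains the single extra quartic observed in \cite[Example 4.5]{BCF23}.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:ideal}]
We begin by computing $G$. Lemma \ref{lem:circuit} below shows that $\ini_0I=N$, that $S/N$ is Cohen--Macaulay, and that $\beta$ is a regular sequence on $S/N$. It follows that $R$ and $S/\overline N$ are Cohen--Macaulay and have the same Hilbert function.

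By \eqref{eq:mods} and the identity $f_C=g_C(p,p)$, the form $\ini_0f_C$ is a nonzero scalar multiple of $y^C$ if $C$ is unbalanced, and of $\ell_C$ if $C$ is balanced. These forms stay nonzero when we set $\beta=0$, since $v_C\in\ker B$ has support $C$. Hence $\ini_1f_C=\overline{\ini_0f_C}$, and so $\overline N\subseteq\ini_1I$. The Hilbert functions agree, so $\overline N=\ini_1I$. Thus $G\cong S/\overline N$ is Cohen--Macaulay. Multiplying the series \eqref{eq:circuitHS} of Lemma \ref{lem:circuit} by $(1-x)^r/(1-z)^r$ gives $\HS_G=\Phi$.

(1) We have shown that the $\mathfrak a$-adic initial forms of the $f_C$ generate $\ini_1I$. Let $o_C$ be the $\mathfrak a$-adic order of $f_C$, which is $1$ for balanced $C$ and $0$ otherwise. We claim that
\begin{equation}\label{eq:standard}
I\cap\mathfrak a^k=\sum_C\mathfrak a^{k-o_C}f_C\qquad(k\geq0),
\end{equation}
where $\mathfrak a^{-1}=S$. Given a homogeneous element of the left side, subtract an element of the right side with the same degree and initial form. This raises the order. The order of a nonzero form is at most its degree, so after finitely many steps we reach zero. This proves \eqref{eq:standard}.

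The entries of $Ap$ are independent linear forms, so $S[\mathfrak at]=S[Au]/I_2(AM)$. The kernel of $S[\mathfrak at]\to\Rees$ is $\bigoplus_k(I\cap\mathfrak a^k)t^k$. By \eqref{eq:standard}, it is generated by all the $f_C$ together with the $tf_C$ for balanced $C$. Since $g_C$ maps to $tf_C$, the listed polynomials generate $I(\LM)$.

We turn to minimality. In the $\mathbb N^n$-grading by groups, the $f_C$ have pairwise incomparable degrees, so they generate $I$ minimally. Consider a bihomogeneous relation among the listed generators, and substitute $u=p$. This kills the minors and turns $g_C$ into $f_C$. If one of $f_C,g_C$ had a nonzero constant coefficient, then the other would have coefficient zero for reasons of bidegree, and we would contradict the minimality of the $f_C$. If a minor had a nonzero constant coefficient, then the relation would have bidegree $(1,1)$. By the previous case it would be a linear dependence among the minors, and there is none.

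Finally, $p_+g_C-u_+f_C$ is a combination of the forms $p_+\sigma_i-u_+s_i\in I_2(AM)$. Hence $I(\LM)\subseteq(I+I_2(AM)):p_+$. The reverse inclusion holds because $I(\LM)$ is prime and does not contain $p_+$.

(2) The formula follows from Lemma \ref{lem:rees} and $\HS_G=\Phi$. Setting $z=0$ in it gives $\HS_R=\Phi(x,x)$, which determines $2n=\dim R_1$ and $n+r=\dim R$. We can then solve for $\Phi$, and hence for $T$.

(3) Let $J$ be an ideal of positive height in a Cohen--Macaulay local ring. By a theorem of Trung and Ikeda \cite{TI89}, its Rees algebra is Cohen--Macaulay if its associated graded ring is Cohen--Macaulay and has negative $a$-invariant. We apply this at the homogeneous maximal ideal of $R$. Only the $a$-invariant remains to be checked, and it is negative exactly when the canonical module of $G$ lives in positive $z$-degrees. That module has Hilbert series $\pm\Phi(1/x,1/z)$ \cite[\S I.12]{Sta96}, and
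\[ \Phi(1/x,1/z)=\frac{x^{-r}z^{n+r}}{(z-1)^{n+r}}\;T\!\left(x,\frac{x(1-z)}{z(1-x)}\right). \]
Since $T$ has degree at most $n-r$ in $Y$, only powers $z^k$ with $k\geq2r$ occur. So $\Rees$ is Cohen--Macaulay, and Lemma \ref{lem:rees} finishes the proof.
\end{proof}

In the next lemma, the primality and the Cohen--Macaulay property of $N_q$ are due to Ardila and Boocher \cite{AB16}. The monomial count adapts Crapo's decomposition by activities \cite{Cra69} to balanced sets, and the specialization $s_i=y_i$ is a device of Conca, De Negri and Gorla \cite{CDG20}.

\begin{lemma}\label{lem:circuit}
Give $y$ bidegree $(1,0)$ and $s$ bidegree $(0,1)$.
\begin{enumerate}
\item[(i)] If $B$ is unimodular, then $\ini_0I=N$, and $S/N$ is Cohen--Macaulay of dimension $n+r$ with Hilbert series
\begin{equation}\label{eq:circuitHS}
\frac{x^r}{(1-x)^r(1-z)^n}\;T\!\left(\frac1x,\frac{1-z}{1-x}\right).
\end{equation}
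\item[(ii)] For any $B$ and any vertex $q$, the ring $S/N_q$ is a Cohen--Macaulay domain of dimension $n+r$. Its Hilbert series is \eqref{eq:circuitHS} with $T_q$ in place of $T$.
\item[(iii)] In both cases, $\beta$ is a regular sequence on the quotient ring.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $E=[n]$ in case (i) and $E=E_q$ in case (ii). An index $i\notin E$ only contributes a free variable $s_i$, so for (i) and (ii) we may work in $S_E=\C[s_i,y_i:i\in E]$. In both cases the following holds.
\begin{quote}
$(*)$ If $K$ is a basis of $F\subseteq E$ and the circuit in $K\cup e$ is balanced for every $e\in F\setminus K$, then $F$ is balanced.
\end{quote}
In case (i), this is because the vectors of these circuits generate $\ker_\Z B_F$. In case (ii), every subset of $E$ is balanced. In particular, $F$ is balanced if and only if all of its circuits are.

Use the lexicographic order with $s_1>\dots>s_n>y_1>\dots>y_n$. Let $N'\subseteq S_E$ be generated by the leading monomials of the given generators. These are $y^C$ for unbalanced circuits $C\subseteq E$ and $s_{\min C}\,y^{C\setminus\min C}$ for balanced ones. We count the monomials outside $N'$.

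For an independent set $K\subseteq E$, let $\ex(K)$ be the set of $e\in E\setminus K$ such that $K\cup e$ contains a balanced circuit with least element $e$. For $F\subseteq E$, let $K(F)$ be the set of $i\in F$ such that $b_i$ is not in the span of $\{b_j:j\in F,\ j>i\}$. For every $i$, the elements of $K(F)$ above $i$ form a basis of the elements of $F$ above $i$. Together with $(*)$, this gives
\begin{equation}\label{eq:intervals}
F\text{ is balanced and }K(F)=K\iff K\subseteq F\subseteq K\cup\ex(K).
\end{equation}

For such an $F$, we claim that $e\in E$ is the least element of a balanced circuit $C\subseteq F\cup e$ if and only if $e\in\ex(K)$. The ``if'' direction is clear. Conversely, suppose that $C$ exists. Then $b_e$ is spanned by the elements of $K$ above $e$, so $e\notin K$ and $e$ is least in the circuit of $K\cup e$. To see that this circuit is balanced, it is enough to see that $F\cup e$ is. If $e\notin F$, this follows by extending $C\setminus e$ to a basis of $F$ and applying $(*)$ to $F\cup e$. The claim is proved.

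Thus a monomial whose $y$-variables have support $F$ lies outside $N'$ exactly when $F$ is balanced and the monomial involves no $s_e$ with $e\in\ex(K(F))$. By \eqref{eq:intervals},
\begin{equation}\label{eq:count}
\HS_{S_E/N'}(x,z)=\frac1{(1-z)^{|E|}}\sum_{K\subseteq E\text{ independent}}\left(\frac x{1-x}\right)^{|K|}\left(\frac{1-z}{1-x}\right)^{|\ex(K)|}.
\end{equation}
Also by \eqref{eq:intervals}, the sum $\sum_K(X-1)^{r-|K|}Y^{|\ex(K)|}$ equals $T$ in case (i) and $T_q$ in case (ii). So \eqref{eq:count} becomes the asserted series once the free variables are restored.

The quotient of $S_E/N'$ by the forms $s_i-y_i$ is the Stanley--Reisner ring of the matroid on $E$. It is Cohen--Macaulay of dimension $r$ \cite[\S III.3]{Sta96}, with Hilbert series $\sum_K(x/(1-x))^{|K|}$. This is $(1-x)^{|E|}$ times the value of \eqref{eq:count} at $z=x$, so the forms $s_i-y_i$ are a regular sequence \cite[\S3]{Sta78}. Hence $S_E/N'$ is Cohen--Macaulay of dimension $|E|+r$.

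To transfer these conclusions, we show that $N'$ is the whole ideal of leading monomials. In case (i), we have $N\subseteq\ini_0I$ by \eqref{eq:mods} and the identity $f_C=g_C(p,p)$. So in the standard grading, $\HS_{S/N'}\geq\HS_{S/N}\geq\HS_R$. The outer series agree by \eqref{eq:count} and Lemma \ref{lem:zonotope}, which proves (i). In case (ii), the $\ell_C$ are the homogenizations of the linear forms of minimal support that vanish on the row space of $B_E$. By \cite[Theorem 1.3(a,b)]{AB16}, they form a universal Gr\"obner basis for the prime ideal of the closure of that row space in $(\PP^1)^E$, where the affine coordinates are $s_i/y_i$. This proves (ii).

For (iii), consider the points of $V(N)$ or $V(N_q)$ at which $\beta=0$ and $y$ has a given support $F$. If there are any, then $F$ is a balanced subset of $E$. The vector $y$ lies in $\ker B_F$, which has dimension $|F|-\rk F$. Given $y$, the equations $\ell_C=0$ for $C\subseteq F$ say that $(s_i/y_i)_{i\in F}$ is orthogonal to $\ker B_F$. These are $|F|-\rk F$ independent conditions on $s$, so the points in question form a set of dimension at most $n$. The $r$ forms $\beta$ therefore lower the dimension of a graded Cohen--Macaulay ring by $r$, and they are a regular sequence.
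\end{proof}

We now drop the assumption that $B$ is unimodular.

\begin{theorem}\label{thm:general}
Let $\M$ be any logit model.
\begin{enumerate}
\item Write $T(1,Y)=\sum_j\gamma_jY^j$. The multidegree of $\LM$ is given by
\[ \delta_k=\gamma_0+\gamma_1+\dots+\gamma_k\qquad(0\leq k\leq d). \]
\item Let $p\in\PP_p^{2n-1}$ satisfy $Ap=0$, and put $F=\{i:y_i\neq0\}$. Then $(p,u)\in\LM$ if and only if both of the following hold:
\begin{enumerate}
\item[(a)] the vector $(\sigma_i/y_i)_{i\in F}$ lies in the row space of $B_F$;
\item[(b)] $H_F$ has a component $\Lambda$ such that $\sigma_e=0$ for every $e\notin F$ with $\Lambda\subseteq H_e$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The first entry $\delta_0=T(1,0)$ recovers the formula of \cite{BM23} in the case treated there. That entry is also accessible through Euler characteristics \cite{Huh13, Moc12}. Condition (a) says that $y$ is a critical point of $\sum_{i\in F}\sigma_i\log y_i$ on the linear space $\ker B_F$. So the part of $\LM$ over $Ap=0$ is assembled from the varieties of critical points of hyperplane arrangements studied in \cite{DGS12, Huh15}.

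\begin{proof}
Lemma \ref{lem:cycle} below shows that the cycle of $G=S/\ini_1I$ is $\sum_q[\overline{N_q}]$.

(1) Put $\hat x=1-x$ and $\hat z=1-z$. By Lemma \ref{lem:circuit}, the Hilbert series of $S/\overline{N_q}$ in the grading of $G$ is $x^r\hat z^{-d-1}T_q(1/x,\hat z/\hat x)$. By (D3) and \eqref{eq:vertices}, the leading part of $\HS_G$ is $\sum_k\gamma_k\hat x^{-k}\hat z^{k-d-1}$. On the other hand, the leading part of the Hilbert series of $\C[p,u]/I(\LM)$ is $\sum_k\delta_k\hat x^{-k-1}\hat z^{k-2n}$. So that of $\HS_\Rees$ is $\sum_k\delta_k\hat x^{-k-1}\hat z^{k-d-1}$.

Now compare the coefficients of $\hat x^{-k}\hat z^{k-d-1}$ in \eqref{eq:reesHS}, using $z-x=\hat x-\hat z$. For $k\leq d$ the term $x\HS_G(x,x)$ does not contribute. We obtain $\delta_k-\delta_{k-1}=\gamma_k$, where $\delta_{-1}=0$.

(2) Since $G=\Rees/J\Rees$, its spectrum consists of the pairs $(p,Au)$ with $Ap=0$ and $(p,u)$ in the affine cone over $\LM$. By (D2), this spectrum is the union of the $V(\overline{N_q})$. So $(p,u)\in\LM$ if and only if, for some vertex $q$, the point $(s,y)=(\sigma,y)$ lies in $V(N_q)$.

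The generators $y_i$ of $N_q$ vanish there exactly when $F\subseteq E_q$, that is, when $q\in H_F$. Assume this, and let $\Lambda$ be the component of $H_F$ through $q$. The equations $\ell_C=0$ with $C\subseteq F$ amount to (a). Those with $|C\setminus F|\geq2$ hold automatically. Those with $C\setminus F=\{e\}$ say that $\sigma_e=0$. An index $e\notin F$ arises in this last way exactly when $q\in H_e$ and $b_e$ is in the span of the columns of $B_F$. The second condition means that $\theta^{b_e}$ is constant on $\Lambda$, so the two together mean that $\Lambda\subseteq H_e$.

It remains to see that every component $\Lambda$ contains a vertex. If $\dim\Lambda>0$, then some $\theta^{b_i}$ is nonconstant on $\Lambda$ and so takes every nonzero value. Thus $H_i$ meets $\Lambda$ in components of $H_{F\cup i}$ of smaller dimension, and we conclude by induction.
\end{proof}

\begin{lemma}\label{lem:cycle}
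For every logit model, $[\ini_0I]=\sum_q[N_q]$ and $[\ini_1I]=\sum_q[\overline{N_q}]$, where $q$ runs over the vertices.
\end{lemma}
\begin{proof}
Let $\mathcal X\subseteq\C^{2n}\times\C$ be the closure of the set of $(s,y,\rho)$ with $\rho\neq0$ and $(\rho s,y)\in V(I)$. This is a variety of dimension $n+r+1$, and its fiber over $\rho=0$ is defined by $\ini_0I$. Since the $b_i$ generate $\Z^r$, its function field is $\C(\rho,\lambda,\theta)$.

Fix a vertex $q$. In new variables $\xi\in\C^r$ and $\mu\in\C^n$, put $\theta_j=q_j(1+\rho\xi_j)$ and $h_i=1+c_i\theta^{b_i}$, and set
\[ (s_i,y_i)=\begin{cases}(\mu_ih_i/\rho,\ \mu_i)&\text{if }i\in E_q,\\ (\mu_ih_i,\ \mu_i\rho)&\text{if }i\notin E_q.\end{cases} \]
This is a birational map from the affine space with coordinates $(\rho,\xi,\mu)$ to $\mathcal X$, and it is regular along $\rho=0$. On that hyperplane, $h_i/\rho=-b_i\cdot\xi$ for $i\in E_q$, while $h_i$ is a nonzero constant for $i\notin E_q$. By the description of $N_q$ in the proof of Lemma \ref{lem:circuit}, the hyperplane maps dominantly to $V(N_q)$, which is a divisor of $\mathcal X$.

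The order of vanishing along the hyperplane is therefore a valuation $\nu_q$ centered on this divisor, and it corresponds to a divisor of the normalization of $\mathcal X$ lying over $V(N_q)$. We have $\nu_q(\rho)=1$. We also have $\nu_q(\theta_j-q_j)>0$ for all $j$, so distinct vertices give distinct valuations. The multiplicity of a divisor in the fiber $\rho=0$ is the sum of the orders of $\rho$ along the divisors of the normalization over it, weighted by their residue degrees \cite[Example 1.2.3]{Ful98}. Hence $[\ini_0I]\geq\sum_q[N_q]$, even when several vertices give the same ideal. The right side has degree $\sum_qT_q(1,1)=T(1,1)$ by Lemma \ref{lem:circuit}. The left side has at most this degree by Lemma \ref{lem:zonotope}. This proves the first equality, and (D2) gives $V(\ini_0I)=\bigcup_qV(N_q)$.

For the second equality, let $W=V(\overline{\ini_0I})=\bigcup_qV(\overline{N_q})$. By Lemma \ref{lem:circuit}(iii), $W$ has dimension $n+r$. Its equations do not involve $\beta$, so each of its components is invariant under scaling $\beta$.

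Let $0<\epsilon\leq1$ and $f\in I$. The form $\overline{\ini_0f}$ is either zero or equal to $\ini_\epsilon f$. Hence $V(\ini_\epsilon I)\subseteq W$, and every component of the cycle $[\ini_\epsilon I]$ is a component of $W$. By (D2), applying $\ini_\beta$ or $\ini_{-\beta}$ leaves this cycle unchanged. By (D1), the cycle $[\ini_\epsilon I]$ is then the same on each wall of the fan as on the adjacent intervals, so it is constant for $0<\epsilon\leq1$. Taking $\epsilon$ small gives
\[ [\ini_1I]=[\ini_\beta\ini_0I]=\sum_q[\ini_\beta N_q]. \]
Finally, $\overline{N_q}\subseteq\ini_\beta N_q$, and the two ideals have the same Hilbert function because $\beta$ is a regular sequence on $S/N_q$. So they are equal.
\end{proof}

Theorem \ref{thm:general} tells us exactly when the telescoping sums suffice to define $\LM$ as a set.

\begin{corollary}\label{cor:linear}
For a logit model $\M$, the following are equivalent.
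\begin{enumerate}
\item $\LM$ is the zero set of bihomogeneous polynomials of degree at most one in $u$.
\item Whenever a nonempty union of circuits $F$ is balanced, some component of $H_F$ lies only on those $H_e$ that contain all of $H_F$.
\item $\LM$ is the zero set of $I+I_2(AM)+\langle g_v: 0\neq v\in\ker_\Z B\text{ balanced}\rangle$.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (1) and let $F$ be as in (2). Choose $y\in\ker B$ with support $F$, and let $p=(y,-y)$. The fiber of $\LM$ over $p$ is a linear space. By Theorem \ref{thm:general}(2), it is also a finite union of linear spaces, one for each component $\Lambda$ of $H_F$. One of these contains all the others, and its component $\Lambda$ is as required in (2).

Assume (2), and let $(p,u)$ satisfy the equations in (3). If $Ap\neq0$, then $(p,u)\in\LM$ by \eqref{eq:birch}. Otherwise the support $F$ of $y\in\ker B$ is a union of circuits. For $v$ supported in $F$, equation \eqref{eq:mods} and $f_v(p)=0$ show that $v$ is balanced. So $F$ is balanced, and the equations $g_v=0$ for these $v$ give (a). Now suppose that $e\notin F$ and $H_F\subseteq H_e$. Then $\theta^{b_e}$ is trivial on the group of which $H_F$ is a coset, so $b_e\in\sum_{i\in F}\Z b_i$. This gives $v\in\ker_\Z B$ supported in the balanced set $F\cup e$, with $v_e=1$. By \eqref{eq:mods}, the equation $g_v=0$ forces $\sigma_e=0$. So (b) holds for the component provided by (2), which proves (3). Clearly (3) implies (1).
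\end{proof}

Huh \cite{Huh15} used varieties of critical points to prove that $T(1,Y)$ has log-concave coefficients for matroids realizable in characteristic zero. Such statements are known to fail for arithmetic Tutte polynomials \cite{DM13}. For instance, $B=(1\ 1\ 1\ 2)$ and $c=(-1,-1,-1,-1)$ give $T(1,Y)=2+Y+Y^2+Y^3$. The following property survives.

\begin{corollary}\label{cor:logconcave}
For every $B$ and $c$ as in \S\ref{sec:background}, the partial sums $\gamma_0+\dots+\gamma_k$ of the coefficients of $T(1,Y)$ form a log-concave sequence.
\end{corollary}
\begin{proof}
For $k\leq d$ they are the numbers $\delta_k$, which are the mixed intersection numbers of two nef divisors on the irreducible variety $\LM$. These are log-concave by the Khovanskii--Teissier inequalities \cite[\S1.6]{Laz04}. The $\gamma_j$ are nonnegative by \eqref{eq:vertices} and vanish for $j>n-r$, so the inequalities centered at $k\geq d$ hold trivially.
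\end{proof}

\section{Applications and Examples}\label{sec:examples}

We apply the results above to several familiar models, all without offsets. The last example shows that Theorem \ref{thm:ideal}(1) does not extend to arbitrary designs.

\begin{example}
The graphical model of the path $X_1-X_2-X_3$ on binary variables is a logit model with response $X_3$. Its design consists of the two unit vectors of $\Z^2$, each taken twice. There are two circuits, both of size two, so the likelihood ideal is minimally generated by $\binom62+2+2=19$ quadrics. Since $T=(X+Y)^2$, the multidegree is $(1,3,4,4,4,4)$ and the total degree is $20$. The numbers $19$ and $20$ agree with the computation reported in \cite[Example 4.4]{BCF23}.
\end{example}

\begin{example}
Consider the no $3$-way interaction model on $a\times b\times2$ tables. Its design is the incidence matrix of the complete bipartite graph $K_{a,b}$ with one row deleted. It is unimodular, and its circuits are the cycles of the graph, all of which are even. Hence $T$ is the Tutte polynomial of $K_{a,b}$. The likelihood ideal is Cohen--Macaulay. For each $k\geq2$, saturation adds
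\[ \binom ak\binom bk\frac{k!\,(k-1)!}{2} \]
minimal generators of bidegree $(2k-1,1)$, one for each cycle of length $2k$.

For $3\times3\times2$ tables there are $121$ minimal generators: $91$ minors, $15$ binomials, nine forms of bidegree $(3,1)$ and six of bidegree $(5,1)$. The graph $K_{3,3}$ has $81,78,36,9,1$ connected spanning subgraphs with $5,6,7,8,9$ edges. Thus
\[ T(1,Y)=31+29Y+15Y^2+5Y^3+Y^4, \]
and the multidegree is $(\delta_0,\dots,\delta_{13})=(31,60,75,80,81,\dots,81)$.
\end{example}

\begin{example}
In the Bradley--Terry model on a connected graph, the groups are the edges $ij$, and player $i$ beats player $j$ with odds $\theta_i/\theta_j$. The design is the signed incidence matrix with one row deleted, which is unimodular. Every cycle contributes a binomial, but only the even cycles contribute a form $g_C$. So $I+I_2(AM)$ is already the likelihood ideal if and only if the graph has no even cycle.

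For a round robin among four players, the minimal generators are $36$ minors, seven binomials and three forms of bidegree $(3,1)$. The balanced sets of full rank are the $16$ spanning trees and the three $4$-cycles. Hence $T(1,Y)=13+3Y$, and the multidegree is $(13,16,\dots,16)$.
\end{example}

\begin{example}\label{ex:unbounded}
Consider logistic regression with an intercept and two integer covariates, so that the columns of $B$ have the form $(1,a,b)$. Fix a prime $k$. Let the first four groups have covariates
\[ (0,0),\ (k,0),\ (0,k),\ (k,k), \]
and let the remaining $k+1$ groups have covariates
\[ (0,1),\ (1,0),\ (1,1),\ \dots,\ (1,k-1). \]
For the circuit $F=\{1,2,3,4\}$, the set $H_F$ consists of the $k^2$ points $(-1,\zeta,\zeta')$, where $\zeta$ and $\zeta'$ are $k$-th roots of unity. Identify it with $(\Z/k)^2$. The hypersurfaces $H_5,\dots,H_{k+5}$ cut out the $k+1$ subgroups of order $k$. So the identity lies on all of these hypersurfaces, and every other point lies on exactly one.

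Take $y=(1,-1,-1,1,0,\dots,0)$ and $p=(y,-y)$. By Theorem \ref{thm:general}(2), the fiber of $\LM$ over $p$ is
\[ \{u:\ \sigma_1+\sigma_2+\sigma_3+\sigma_4=0,\quad\sigma_5\sigma_6\cdots\sigma_{k+5}=0\}. \]
This is a union of $k+1$ hyperplanes inside the space $\sigma_1+\dots+\sigma_4=0$, and a polynomial of degree at most $k$ in $u$ that vanishes on it vanishes on that whole space. Therefore any set of equations for $\LM$ includes one of degree at least $k+1$ in the data. In particular, this degree is unbounded among logistic regressions with two covariates.
\end{example}

\end{document}
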